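# On the rigidity of the synchronization problem in Cryo-EM: Multi-Frequency Embeddings for Non-Uniform Viewing Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cryo-Electron Microscopy (Cryo-EM), two images with nearly equal or nearly opposite viewing directions can be aligned by an element of $O(2)$. Cesa, Behboodi, Cohen and Welling proved two identities which recover the angles between viewing directions from an embedding built out of these alignments. Their argument needs uniform poses and the limit of infinitely many images. We remove both restrictions with a new embedding, in the usual model where an ideal alignment is a parallel transport.

With exact alignments, the identities hold with equality for almost every set of $N$ poses, provided the graph can be grown from six images by attaching each further image with three edges. For random directions with a continuous positive density, this happens, to first order, as soon as no image is isolated. With independent noise and outliers, a polynomial-time algorithm attains the minimax rate for the cosines of the angles, uniformly over pairs. This last result assumes a fixed neighborhood radius and an unknown bounded viewing density whose support is connected at that scale. We also prove that eigenvector embeddings fail under strongly preferred orientations.

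## 1 Introduction

Single-particle Cryo-EM reconstructs a molecule from many noisy 2D projections whose poses are unknown. Images taken from nearby directions look alike up to a planar rotation, and images taken from opposite directions look alike up to a reflection. These relative poses label the edges of a *synchronization graph*. Vector Diffusion Maps (VDM) and their multi-frequency variants [1–6] use this graph to estimate the cosine $s_{ij}$ of the angle between two viewing directions.

Cesa et al. [1] stack the top $2k+1$ eigenvectors of the frequency-$k$ graph connection Laplacian into blocks $\varphi_k(i)\in\mathbb R^{(2k+1)\times2}$. They rescale each block to Frobenius norm $\sqrt2$ and form the $2\times2$ Gram blocks $\widehat A_k(i,j)$. Their main result [1, Theorem 3.1] is

$$
\tfrac12\|\widehat A_k(i,j)\|_F^2\approx\Big(\frac{1+s_{ij}}2\Big)^{2k}+\Big(\frac{1-s_{ij}}2\Big)^{2k},\qquad
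\det\widehat A_k(i,j)\approx\Big(\frac{1+s_{ij}}2\Big)^{2k}-\Big(\frac{1-s_{ij}}2\Big)^{2k}.\tag{1}
$$

The proof assumes that the eigenvectors have converged to their continuum limits for uniform poses, and it gives no error bound. Real molecules often have preferred orientations, and [1] names uniformity as the main limitation of the method. We write $\mathrm{err}_k$ for the largest absolute error in the two identities of Eq. 1, over all $i,j$.

**Contributions and Outline** We treat the relative poses as rigidity constraints. In Sec. 2, we show that six images in general position determine their viewing directions in closed form, while five do not. In Sec. 3, we build embeddings of the same shape as those of [1], from the same data, and prove the following.

- With exact relative poses and generic directions, $\mathrm{err}_k=0$ for every $k$ on every *laterated* graph (Theorem 3.2). Such graphs can have $3N-3$ edges, and no graph with fewer than $3N-4$ suffices. For neighborhood graphs drawn from a continuous positive density, we find the sharp threshold (Corollary 3.3).
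- With independent noise, a fixed neighborhood radius and a bounded density whose support is connected at that scale, $\mathrm{err}_k=O(\sqrt k\,\delta)$ whenever $\delta=\sqrt{q\log N/(Np^2)}\to0$ (Theorem 3.4). Here $p$ is the signal strength and $q$ bounds the edge probability. The density may be discontinuous and may vanish on most of the sphere. For $k=1$ and $p\le q/8$, this rate is optimal even for uniform poses (Theorem 3.5).

Our embeddings are not eigenvectors of a connection Laplacian. Proposition 3.1 shows that this change is necessary.

### 1.1 The mathematics of relative poses

A pose is $g_i=(x_i,y_i,z_i)\in SO(3)$. It has viewing direction $z_i$ and frame $F_i=(x_i,y_i)\in\mathbb R^{3\times2}$, and $s_{ij}=z_i\cdot z_j$. For $s_{ij}\ne0$, the *exact relative pose* $h_{ij}\in O(2)$ is the orthogonal polar factor of $F_i^TF_j$. Up to the order of the indices, this is the parallel transport on the projective plane used in [1]; see Apx. A.

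We encode a pose by

$$m_i=(x_i-\imath y_i)/\sqrt2\ \in\ \mathcal M:=\{m\in\mathbb C^3:\ |m|=1,\ m^Tm=0\}\cong SO(3).$$

Identify $\mathbb R^2$ with $\mathbb C$. Every real $2\times2$ matrix acts as $\zeta\mapsto a\zeta+b\bar\zeta$. Its squared Frobenius norm is $2(|a|^2+|b|^2)$ and its determinant is $|a|^2-|b|^2$. For $F_i^TF_j$,

$$a=m_i^*m_j,\quad |a|=\frac{1+s_{ij}}2,\qquad b=m_i^*\bar m_j,\quad |b|=\frac{1-s_{ij}}2.\tag{2}$$

Thus $h_{ij}$ is the rotation $\zeta\mapsto a\zeta/|a|$ if $s_{ij}>0$, and the reflection $\zeta\mapsto b\bar\zeta/|b|$ if $s_{ij}<0$. Each edge reveals one phase, whereas Eq. 1 concerns the moduli.

## 2 On the rigidity of the synchronization problem

Let $\mathcal G$ be a synchronization graph on $N$ images. Give each image two *lifts*: $(i,+)$ with pose $m_i$ and direction $z_i$, and $(i,-)$ with pose $\bar m_i$ and direction $-z_i$. In the *lifted graph*, a rotation edge of $\mathcal G$ joins lifts of equal sign, and a reflection edge joins lifts of opposite sign. By Eq. 2, a lifted edge $uv$ carries the phase

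$$E_{uv}=E(m_u,m_v):=m_u^*m_v/|m_u^*m_v|.$$

**Global ambiguity** These phases do not change when every $m_u$ is multiplied by the same $\gamma=e^{\imath\alpha}R$, with $R\in SO(3)$. We call $\gamma$ a *gauge*. It rotates all directions by $R$, so it preserves the angles between them.

### 2.1 Five images: too few constraints

**Proposition 2.1.** *Let $N\ge3$. For almost all directions, the exact labels of a graph with fewer than $3N-4$ edges do not determine the $s_{ij}$. In particular, five images are not enough.*

*Proof.* By Lemma A.1, the differential of the map from poses to labels is piecewise rational in the directions, so it has locally constant rank off a null set. There, a fiber is a manifold of dimension at least $3N$ minus the number of edges. Suppose the $s_{ij}$ are constant on the fiber. Then $\mathcal G$ is connected, since otherwise one component could be rotated. The directions are fixed up to three parameters, and one in-plane angle then determines all the others. Hence the fiber has dimension at most $4$. ∎

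### 2.2 Six images: a sufficient condition

Six directions are in *general position* if no three are linearly dependent and no nonzero quadratic form vanishes on all six.

**Proposition 2.2.** *If six directions are in general position, the fifteen phases $E_{ab}$ determine the six poses up to a gauge, by explicit formulas.*

The proof is in Apx. B. The phases around a triangle give its spherical area, and a Grassmann–Plücker relation turns these areas into *linear* equations for ratios of the missing moduli. We call the resulting formulas the *six-image solver*.

## 3 Multi-Frequency Embeddings for Non-Uniform Viewing Directions

For $m\in\mathcal M$, define the real-linear map $\Phi_k(m):\zeta\mapsto\sqrt2\,\mathrm{Re}(\zeta\,m^{\otimes k})$. Its values are traceless symmetric tensors, so it is a $(2k+1)\times2$ matrix. Given estimates $\hat m_i\in\mathcal M$, we set

$$\widehat A_k(i,j)=\Phi_k(\hat m_i)^T\Phi_k(\hat m_j):\quad\zeta\mapsto(\hat m_i^*\hat m_j)^k\,\zeta+(\hat m_i^*\overline{\hat m_j})^k\,\bar\zeta.\tag{3}$$

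By Eq. 2, these blocks satisfy Eq. 1 exactly, with $\hat z_i\cdot\hat z_j$ in place of $s_{ij}$. It is enough to estimate one lift of each image in a common gauge: we take $\hat m_i=\hat m_{(i,+)}$ or $\hat m_i=\overline{\hat m_{(i,-)}}$.

### 3.1 Eigenvectors and preferred orientations

**Proposition 3.1.** *Let $e$ be a unit vector and $t>0$. Suppose that $(z_i\cdot e)^2\ge\frac13+t$ for all $i$, or that $(z_i\cdot e)^2\le\frac13-t$ for all $i$. Let $\varphi(i)\in\mathbb R^{d\times2}$, with $d\ge3$, be nonzero blocks satisfying $\sum_iw_i\varphi(i)\varphi(i)^T=I_d$ for some weights $w_i>0$. After rescaling to norm $\sqrt2$, their Gram blocks have $\mathrm{err}_1\ge3t^2/4$.*

*Proof.* The numbers $\lambda_i=w_i\|\varphi(i)\|_F^2/d$ sum to one, and the rescaled blocks satisfy $\sum_i\lambda_i\underline\varphi(i)\underline\varphi(i)^T=\frac2dI_d$. Therefore

$$\sum_{i,j}\lambda_i\lambda_j\,\tfrac12\|\widehat A_1(i,j)\|_F^2=\frac2d\le\frac23 .$$

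The first right-hand side of Eq. 1 is $(1+s_{ij}^2)/2$. Its average is $\frac23+\frac12\|Q\|_F^2$, where $Q=\sum_i\lambda_iz_iz_i^T-I/3$. Since $Q$ is traceless and $|e^TQe|\ge t$, we have $\|Q\|_F^2\ge3t^2/2$. ∎

This covers orthonormal eigenvectors for every bandwidth and every symmetric reweighting of the edges. For example, if all views lie within $30^\circ$ of an axis, then $\mathrm{err}_1>0.13$ for every $N$, even without noise.

### 3.2 Exact relative poses

Start from a 6-clique of the lifted graph, and repeatedly add a node with at least three neighbors already added. We call $\mathcal G$ *laterated* if, for some starting clique, this process reaches a lift of every image. A laterated graph can have as few as $15+3(N-6)=3N-3$ edges.

**Theorem 3.2.** *Outside a null set of directions $(z_1,\dots,z_N)$, the following holds for all in-plane angles and every laterated graph with exact labels.*

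1. *A polynomial-time algorithm computes embeddings with $\mathrm{err}_k=0$ for all $k\ge1$.*
2. *The labels determine the frames $F_i$ up to a single element of $O(3)$ if and only if some cycle of $\mathcal G$ contains an odd number of reflections.*

The second part qualifies the sufficiency of $O(2)$ relative poses found in [1]. If all views are less than $45^\circ$ from an axis, there is no such cycle. The in-plane ambiguity then survives, although the $s_{ij}$ are still recovered.

**Corollary 3.3.** *Let the directions be i.i.d., with a continuous density of minimum $\varrho_0>0$ relative to the uniform law on the projective plane. Let $\mathcal G$ consist of the pairs with $|s_{ij}|\ge\cos r$, with exact labels and $r=r_N$. Fix $\epsilon\in(0,1)$. With probability tending to one:*

- *if $N\varrho_0(1-\cos r)\ge(1+\epsilon)\log N$, then $\mathrm{err}_k=0$ for all $k$ and the frames are recovered up to $O(3)$;*
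- *if $N\varrho_0(1-\cos r)\le(1-\epsilon)\log N$, then the labeled graph does not determine the $s_{ij}$.*

Both proofs are in Apx. C.

### 3.3 Noisy relative poses

Fix $r\in(0,\pi/4]$ and $c_0\in(0,1)$. Distances on the sphere are angles. We make two assumptions.

**(V) Views** The $z_i$ are i.i.d. from a law $\mu$ with density at most $1/c_0$, and the in-plane angles are arbitrary. Put $\Sigma=\operatorname{supp}\mu\cup(-\operatorname{supp}\mu)$. For each $x\in\Sigma$, the points within $r/8$ of $\pm x$ have mass at least $c_0$. For all $x,x'\in\Sigma$, a chain in $\Sigma$ with steps at most $r/2$ joins $x$ to $x'$ or to $-x'$.

By compactness, every law with bounded density and connected support satisfies (V) for some $c_0$.

**(N) Noise** Given the poses, the observations $Y_{ij}\in O(2)\cup\{0\}$, $i<j$, are independent, and $Y_{ji}=Y_{ij}^T$. The value $0$ means that there is no edge. For some $0<p\le q\le1$,

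$$\mathbb P(Y_{ij}\ne0)\le q,\qquad \mathbb E\,Y_{ij}=p\,\kappa(z_i,z_j)\,h_{ij}.$$

Here $\kappa$ is a symmetric measurable $[0,1]$-valued kernel on the projective plane, with $\kappa(z,z')\ge c_0$ whenever $|z\cdot z'|\ge\cos r$.

This allows symmetric angular errors, missing edges, and shortcut edges with Haar-distributed labels, as in the independent-edge form of the rewiring model of [2]. The kernel is unknown, so the rule selecting neighbors may depend on the molecule. Put

$$\delta=\sqrt{\frac{q\log N}{Np^2}}.$$

**Theorem 3.4.** *Fix $\mu$ and $\kappa$, and assume (V) and (N). Let $N\to\infty$, with $p$ and $q$ varying so that $\delta\to0$. Algorithm 1 uses only $Y,r,c_0,p,q$. With probability tending to one, its output satisfies*

$$\mathrm{err}_k\le C\sqrt k\,\delta\qquad\text{for all }k\ge1,$$

*where $C$ depends only on $r$ and $c_0$. If chains as in (V) join every $x\in\Sigma$ to every $x'\in\Sigma$, it also returns frames with $\max_i\|\hat F_i-OF_i\|\le C\delta$ for some $O\in O(3)$.*

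**Algorithm 1** (the steps are specified in Apx. D)

1. Split the images into a bounded number of groups $V_0,\dots,V_L$.
2. *Denoising.* Threshold the spectrum of the observations inside $V_0$.
3. *Seeding.* Apply the six-image solver to five random anchors and each further node of $V_0$.
4. *Resection.* Estimate poses in $V_1$ from those in $V_0$, by one small linear system per node.
5. *Refinement.* Improve one patch of $V_1$ by projected gradient descent.
6. *Propagation.* Repeat the resection through the other groups and then for all images. Return Eq. 3.

**Theorem 3.5.** *Let the poses be independent and Haar-distributed, and let $p\le q/8$. There are a noise law satisfying (N) and a constant $c>0$ such that, for large $N$, every estimator has $\mathrm{err}_1\ge c\min(\delta,1)$ with probability at least $1/2$.*

The proofs are in Apx. D and Apx. E. In this regime, non-uniformity costs only a constant factor.

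### 3.4 Computational complexity

In Theorem 3.2, recovery from a given starting clique takes a number of arithmetic operations and square roots linear in the number of edges. Trying all cliques is polynomial. Algorithm 1 needs one eigendecomposition and $O(N^2\log N)$ further operations. By Eq. 3, all frequencies come from the same estimates.

### 3.5 Limitations

Like [1–3, 6], we model an ideal alignment as a parallel transport. A systematic, molecule-dependent bias is not covered, nor is the dependence between alignments which share a noisy image. In Theorem 3.4, the radius is fixed, the constant is not optimized, and the speed at which the probability tends to one may depend on $\mu$ and $\kappa$. We report no experiments.

## 4 Related Works

The frequency-one formula for the similarity goes back to Singer, Zhao, Shkolnisky and Hadani [2, 3]. It was extended to all frequencies in [5, 6] and to $O(2)$ labels in [1]. These formulas are derived for uniform views, and so are the analyses of random outliers in [2, 6].

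Density normalization [7, 4, 8], including the recent landmark version [9], recovers the connection Laplacian from non-uniform samples as the bandwidth vanishes. This route to Eq. 1 assumes a smooth density which is positive everywhere, and it is asymptotic. Moment methods [10] allow non-uniform views, but they estimate the molecule without estimating the poses.

The lifted graph is the orientation double cover of [11]. The link between phases of inner products in $\mathbb C^2$ and spherical areas is classical, going back to Pancharatnam and Bargmann. See [12], which also discusses which phase matrices are realizable. Recovery from phases together with moduli is studied in [13], whereas Proposition 2.2 uses the phases alone.

We borrow several algorithmic ideas: growing a solution from a clique comes from network localization [14], random minimal samples and resection come from computer vision [15], and the denoising step is singular value thresholding [16]. The tessellation argument for Corollary 3.3 follows the method of Penrose [17].

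## 5 Conclusions and Discussion

In the parallel transport model, the information behind Eq. 1 is already present in the alignments of six generic images. Using it directly gives exact identities on laterated graphs, and the optimal rate under (V) and (N). The dependence of that rate on a shrinking radius remains open.

## References

[1] G. Cesa, A. Behboodi, T. Cohen, M. Welling. On the symmetries of the synchronization problem in Cryo-EM: Multi-Frequency Vector Diffusion Maps on the Projective Plane. NeurIPS, 2022.

[2] A. Singer, Z. Zhao, Y. Shkolnisky, R. Hadani. Viewing angle classification of cryo-electron microscopy images using eigenvectors. SIAM J. Imaging Sci., 2011.

[3] R. Hadani, A. Singer. Representation theoretic patterns in three dimensional cryo-electron microscopy II: the class averaging problem. arXiv:1104.1131.

[4] A. Singer, H.-T. Wu. Vector diffusion maps and the connection Laplacian. Comm. Pure Appl. Math., 2012.

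[5] Y. Fan, Z. Zhao. Multi-frequency vector diffusion maps. ICML, 2019.

[6] Y. Fan, T. Gao, Z. Zhao. Representation theoretic patterns in multi-frequency class averaging for three-dimensional cryo-electron microscopy. arXiv:1906.01082.

[7] R. Coifman, S. Lafon. Diffusion maps. Appl. Comput. Harmon. Anal., 2006.

[8] A. Singer, H.-T. Wu. Spectral convergence of the connection Laplacian from random samples. Inf. Inference, 2017.

[9] S.-Y. Yeh, Y.-A. Wu, H.-T. Wu, M.-P. Tsui. Accelerate vector diffusion maps by landmarks. arXiv:2603.21247.

[10] N. Sharon, J. Kileel, Y. Khoo, B. Landa, A. Singer. Method of moments for 3-D single particle ab initio modeling with non-uniform distribution of viewing angles. arXiv:1907.05377.

[11] A. Singer, H.-T. Wu. Orientability and diffusion maps. Appl. Comput. Harmon. Anal., 2011.

[12] J.-P. Magnot. Remarks on pairwise comparisons, transition amplitudes, and qubit states. arXiv:2605.04092.

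[13] M. Fannes, D. Vanpeteghem. A three state invariant. arXiv:quant-ph/0402045.

[14] T. Eren et al. Rigidity, computation, and randomization in network localization. IEEE INFOCOM, 2004.

[15] M. Fischler, R. Bolles. Random sample consensus. Comm. ACM, 1981.

[16] S. Chatterjee. Matrix estimation by universal singular value thresholding. Ann. Statist., 2015.

[17] M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

[18] M. Penrose. A strong law for the largest nearest-neighbour link between random points. J. London Math. Soc. 60, 1999.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

# APPENDIX

## A Overview of the geometry of poses

**A normal form** Take two poses whose directions are not antipodal. After a common rotation and separate in-plane rotations, we may assume that

$$y=y'=(0,1,0),\qquad x=(\cos\beta,0,\sin\beta),\qquad x'=(\cos\beta,0,-\sin\beta).$$

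These frames are parallel along the geodesic from $z$ to $z'$. They have $s=\cos2\beta$ and $m^*m'=(1+s)/2>0$. In-plane rotations multiply $m$ and $m'$ by phases. Hence $|m^*m'|=(1+s)/2$ in general, and $E(m,m')$ is the parallel transport. Replacing $m'$ by $\bar m'$ gives the second half of Eq. 2.

**Lemma A.1.** *If $\dot m=\xi\times m$ and $\dot m'=\xi'\times m'$, then*

$$\frac d{dt}\arg(m^*m')=\frac{(\xi'-\xi)\cdot(z+z')}{1+z\cdot z'}.$$

*Proof.* The derivative of $m^*m'$ is $(\xi'-\xi)\cdot(m'\times\bar m)$. The vector $(m'\times\bar m)/(m^*m')$ is unchanged by in-plane rotations, so we may use the normal form. There, $m'\times\bar m=\frac12(x'\times x+\imath(z+z'))$. Divide by $(1+s)/2$ and take imaginary parts. ∎

Since $z\times m=\imath m$, the infinitesimal gauges are the fields $\xi_u=a+bz_u$ with $a\in\mathbb R^3$ and $b\in\mathbb R$.

**Spinors** The map

$$\nu(\psi)=\tfrac1{\sqrt2}\big(\psi_1^2-\psi_2^2,\ -\imath(\psi_1^2+\psi_2^2),\ 2\psi_1\psi_2\big)$$

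is the standard double cover of $\mathcal M$ by the unit sphere of $\mathbb C^2$. It satisfies $\nu(\psi)^*\nu(\psi')=(\psi^*\psi')^2$, and it turns the action of $U(2)$ into that of the gauges.

Write $\psi\psi^*=\frac12(I+n\cdot\boldsymbol\sigma)$, using the Pauli matrices. Then $|\psi^*\psi'|^2=(1+n\cdot n')/2$, so $n$ and $z$ differ by a fixed orthogonal map. Put $[abc]=\det(z_a,z_b,z_c)$. Taking the trace of a product of three such projectors gives, with a fixed sign,

$$\mathrm{Im}\big(\psi_a^*\psi_b\ \psi_b^*\psi_c\ \psi_c^*\psi_a\big)=\pm\tfrac14[abc].\tag{4}$$

**Quadratic polynomials** Let $\mathcal P$ be the space of real polynomials of degree at most two on the sphere, with the supremum norm. We have $mm^*=\frac12(I-zz^T-\imath[z]_\times)$, where $[z]_\times v=z\times v$. So a Hermitian matrix $H$ defines $P_H(z)=m^*Hm\in\mathcal P$. If $P_H=0$, its odd part gives $\mathrm{Im}\,H=0$ and its even part gives $H=(\operatorname{tr}H)I$, so $H=0$. By equivalence of norms,

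$$\|P_H\|\ge c\|H\|_F.\tag{5}$$

The next lemma is a quantitative use of Cartan's lemma.

**Lemma A.2.** *Suppose that $\frac1n\sum_{u=1}^nP(z_u)^2\ge c\|P\|^2$ for all $P\in\mathcal P$. Then there is $c'>0$, depending only on $c$, such that for all $\xi_1,\dots,\xi_n\in\mathbb R^3$,*

$$\rho^2:=\frac1{n^2}\sum_{u,v}\big((\xi_u-\xi_v)\cdot(z_u+z_v)\big)^2\ \ge\ c'\min_{a,b}\frac1n\sum_u|\xi_u-a-bz_u|^2.$$

*Proof.* Let $Z$ and $X$ be the $n\times4$ matrices with rows $(z_u,1)$ and $(\xi_u,\xi_u\cdot z_u)$. Then $n\rho=\|XZ^T-ZX^T\|_F$. By hypothesis, the singular values of $Z$ are of order $\sqrt n$. Write $X=ZM+X_\perp$ with $Z^TX_\perp=0$. The three terms of

$$XZ^T-ZX^T=Z(M-M^T)Z^T+X_\perp Z^T-ZX_\perp^T$$

are mutually orthogonal. Hence $\|M-M^T\|=O(\rho)$ and $\|X_\perp\|_F=O(\sqrt n\rho)$.

Write the symmetric part of $M$ as $\left(\begin{smallmatrix}Q&a\\a^T&b\end{smallmatrix}\right)$. Up to root-mean-square errors $O(\rho)$, we get $\xi_u=Qz_u+a$ and $\xi_u\cdot z_u=a\cdot z_u+b$. So $z_u^T(Q-bI)z_u$ has root mean square $O(\rho)$. The hypothesis then gives $\|Q-bI\|=O(\rho)$, which proves the claim. ∎

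## B Proof of Proposition 2.2

Number the poses $0,\dots,5$. Write $m_a=\nu(\psi_a)$ and $G_{ab}=\psi_a^*\psi_b$. Choose any square roots $e_{ab}$ of the data $E_{ab}$, with $e_{ba}=\bar e_{ab}$. Then $G_{ab}=c_{ab}e_{ab}$ for unknown nonzero real numbers $c_{ab}=c_{ba}$. The numbers $\sigma_{abc}=\mathrm{Im}(e_{ab}e_{bc}e_{ca})$ are known, and Eq. 4 reads $[abc]=\pm4c_{ab}c_{bc}c_{ca}\sigma_{abc}$.

**The moduli up to scale** For distinct $a,b\in\{1,\dots,5\}$, put $\beta_{ab}=c_{ab}/(c_{0a}c_{0b})$. For distinct $a,b,c,i\in\{1,\dots,5\}$, the Grassmann–Plücker relation is

$$[i0a][ibc]-[i0b][iac]+[i0c][iab]=0.$$

Dividing by $16\,c_{i0}c_{ia}c_{ib}c_{ic}c_{0a}c_{0b}c_{0c}$ gives

$$\sigma_{i0a}\sigma_{ibc}\,\beta_{bc}-\sigma_{i0b}\sigma_{iac}\,\beta_{ac}+\sigma_{i0c}\sigma_{iab}\,\beta_{ab}=0.\tag{6}$$

For each triple $a,b,c$ there are two choices of $i$, and we claim that the two equations are independent. Up to nonzero row and column factors, the first two columns of coefficients are the values at the two points $z_i$ of the quadratic forms $[z0a][zbc]$ and $[z0b][zac]$. These forms vanish at $z_0,z_a,z_b,z_c$. They are linearly independent, because their linear factors are pairwise non-proportional. If the corresponding minor vanished, a nonzero combination of them would vanish at all six directions, contrary to general position.

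So the cross product of the two coefficient rows gives the ratios $\beta_{bc}:\beta_{ac}:\beta_{ab}$. Chaining such ratios in a fixed order determines all the $\beta_{ab}$ up to one nonzero factor.

**The scale** Use $U(2)$ to arrange that $\psi_0=(1,0)$ and $\psi_a=G_{0a}(1,w_a)$, with $w_1>0$. The $w_a$ are nonzero and distinct, and

$$W_{ab}:=\beta_{ab}\,e_{0a}e_{ab}e_{b0}=\frac{G_{0a}G_{ab}G_{b0}}{|G_{0a}|^2|G_{0b}|^2}=1+\bar w_aw_b.$$

We know $W'=W/\lambda$ for an unknown $\lambda\ne0$. Expanding gives

$$W_{13}W_{24}-W_{14}W_{23}=W_{13}+W_{24}-W_{14}-W_{23}=\overline{(w_1-w_2)}\,(w_3-w_4)\ne0.$$

The first expression is quadratic in $W$ and the second is linear. Therefore

$$\lambda=\frac{W'_{13}+W'_{24}-W'_{14}-W'_{23}}{W'_{13}W'_{24}-W'_{14}W'_{23}}.$$

**The poses** Finally, $m_0=\nu(1,0)$ and

$$w_1=\left|\frac{(W_{12}-1)(W_{31}-1)}{W_{32}-1}\right|^{1/2},\qquad w_a=\frac{W_{1a}-1}{w_1}\ \ (a\ge2),\qquad m_a=\frac{E_{0a}\,\nu(1,w_a)}{1+|w_a|^2}.$$

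This completes the proof. ∎

**Stability** Call the quantities by which these formulas divide the *divisors*. They include the entries of the cross products, and all are nonzero in general position. Conversely, Eq. 6 and the later identities hold for any six poses with no antipodal pair. So the solver is correct on exact data whenever its divisors are nonzero, and its gauge depends only on poses $0$ and $1$.

On arbitrary unit inputs $e_{ab}$, the formulas are smooth and take values in $\mathcal M^6$ wherever the divisors are nonzero. For $t>0$, the inputs whose divisors all have modulus at least $t$ form a compact set. On a fixed neighborhood of that set, the divisors exceed $t/2$ in modulus and the solver is Lipschitz.

## C Proofs of Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.2** Outside a null set, all $s_{ij}$ are nonzero and the following holds for lifts of distinct images: any six are in general position, and for any four, the vectors $z_v+z_a$, $z_v+z_b$, $z_v+z_c$ are linearly independent.

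Proposition 2.2 recovers the starting clique up to a gauge. Work in that gauge, and suppose that $v$ has three recovered neighbors $a,b,c$. For any square roots $e_{vu}$ of the labels, $\psi_v$ solves the real-linear equations

$$\mathrm{Im}(\bar e_{vu}\,\psi^*\psi_u)=0,\qquad u=a,b,c,$$

in the unknown $\psi\in\mathbb C^2\cong\mathbb R^4$. On the tangent space of the unit sphere at $\psi_v$, these functionals are nonzero multiples of the differentials of $\arg E_{vu}$. They are independent by Lemma A.1. So the solutions form the line $\mathbb R\psi_v$, which determines $m_v$. Induction recovers a lift $v(i)$ of each image in one gauge $e^{\imath\alpha}R$. Eq. 3 then gives part 1.

Suppose that some cycle has an odd number of reflections. Then some edge $ij$ joins $v(i)$ to the lift of $j$ opposite to $v(j)$. Its label is the phase of $m_{v(i)}^*\bar m_{v(j)}$. The same expression in the recovered poses has the extra factor $e^{-2\imath\alpha}$. This determines $e^{\imath\alpha}$ up to sign, and hence the frames up to $\pm R\in O(3)$.

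If there is no such cycle, there are signs $\epsilon_i$ with $\det h_{ij}=\epsilon_i\epsilon_j$ on all edges. By Eq. 2, the change $m_i\mapsto e^{\imath\epsilon_i\alpha}m_i$ preserves every label. An element of $O(3)$ inducing this change has every $z_i$ as an eigenvector, so it is $\pm I$. This forces $e^{\imath\alpha}=\pm1$, and every other $\alpha$ gives an inequivalent solution. ∎

**Proof of Corollary 3.3** We use the following result of Penrose [18]. For i.i.d. points with a continuous positive density $f$ on a compact Riemannian surface, the largest nearest-neighbor distance $M_N$ satisfies $N\pi M_N^2/\log N\to1/\min f$ almost surely. Here $\min f=\varrho_0/2\pi$. So below the threshold some image is isolated, and it can be moved without changing the data.

Above the threshold, we may assume by monotonicity that $N\varrho_0(1-\cos r)=(1+\epsilon)\log N$. Let $A_r$ be the area of a cap of radius $r$. Fix a small $\eta>0$ with $(1-2\eta)^2>1-\epsilon/4$, and put $r'=(1-2\eta)r$. Partition the sphere into cells of diameter at most $\eta r$ and area of order $\eta^2r^2$. Call a cell *full* if it contains at least six lifted nodes, and let $U$ be the closure of the union of the full cells. With probability tending to one:

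> (∗) Every set of area at least $(1-\epsilon/4)A_r$ inside a cap of radius $10r$ meets $U$.

Indeed, such a set meets $O(1)$ cells, and there are $O(N)$ possible unions of these cells. Each image has a lift in a given union with probability at least $(1+\epsilon/2)\log N/N$. So the union contains only $O(1)$ nodes with probability at most $N^{-1-\epsilon/2+o(1)}$.

We claim that $U$ is not a union of nonempty compact sets $U_1,U_2$ at distance at least $r'$. Otherwise, the closed set $\{x:d(x,U_1)=r'/2\}$ separates a point of $U_1$ from a point of $U_2$. By the Phragmén–Brouwer property of the sphere, so does one of its connected components $\Gamma$. Note that $d(\Gamma,U)\ge r'/2$. There are two cases.

- If $\Gamma$ has diameter at least $8r$, it contains points at distances $0,r,\dots,4r$ from one of its points. The five open caps of radius $r'/2$ around them are disjoint and miss $U$. This contradicts (∗).
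- Otherwise $\Gamma$ lies in a cap of radius $8r$. One of the two separated points then lies in a component $D$ of the complement of $\Gamma$ contained in that cap. The set $U'=U\cap D$ is at distance at least $r'$ from $U\setminus D$, so $\{x:0<d(x,U')<r'\}$ misses $U$. By the Brunn–Minkowski inequality in a chart of distortion $1+o(1)$, this set has area at least $(1-o(1))A_{r'}$. This again contradicts (∗).

Thus the full cells are connected under the relation of being at distance less than $r'$. The nodes of two related cells form a clique. Starting in one full cell, the process of Sec. 3.2 therefore reaches all full cells. By (∗), every other node is within $r'$ of a full cell, so it is reached too. In particular the lifted graph is connected, which gives a cycle with an odd number of reflections. Theorem 3.2 applies. ∎

## D Proof of Theorem 3.4

Constants $c,C>0$ depend only on $r$ and $c_0$, and may change from line to line. The abbreviation w.h.p. means with probability tending to one. The groups $V_0,\dots,V_L$ have nearly equal sizes, with $L=L(r)$ fixed in D.6. A *node* of a group is a lift of one of its images.

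### D.1 Preliminaries

If $Y_{ij}$ acts as $\zeta\mapsto a\zeta+b\bar\zeta$, place the block $\left(\begin{smallmatrix}a&b\\\bar b&\bar a\end{smallmatrix}\right)$ on the lifts of $i$ and $j$. With zero diagonal blocks, this defines a Hermitian $2N\times2N$ matrix $B$. Given the poses, $\mathbb EB=pK$, where

$$K_{uv}=\kappa(z_u,z_v)\,\mathbf 1\{z_u\cdot z_v>0\}\,E_{uv}$$

for lifts of distinct images.

The matrix Bernstein inequality [19] concerns a sum of independent centered Hermitian $d\times d$ matrices of norm at most $b$, with matrix variance $v$. It bounds the probability that the norm of the sum exceeds $t$ by $2d\exp(-t^2/(2v+2bt/3))$. For $B-pK$, we have $b\le2$ and $v\le CNq$. Also $Nq\ge\log N$ once $\delta\le1$. So w.h.p.

$$\|\Delta\|\le CN\delta,\qquad\Delta:=B/p-K.\tag{7}$$

The sample also has the following two properties w.h.p.

- **(S1)** Each cap of radius $r/8$ centered in $\Sigma$ contains at least $cN$ nodes of each group.
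- **(S2)** For each fixed $c'>0$ there is $t=t(c',c_0)>0$ such that, for all nonzero $P\in\mathcal P$, at most $c'N$ nodes satisfy $|P(z_u)|\le t\|P\|$.

Both follow from (V) and the Vapnik–Chervonenkis uniform law of large numbers. For (S2), note that the area of $\{|P|\le t\}$ tends to zero with $t$, uniformly over the compact set $\|P\|=1$. As a consequence of (S2), every set $\mathcal R$ of at least $2c'N$ nodes satisfies

$$\frac1N\sum_{u\in\mathcal R}P(z_u)^2\ge c't^2\|P\|^2\qquad\text{for all }P\in\mathcal P.\tag{8}$$

### D.2 Denoising

Restrict all matrices to the nodes of $V_0$. Let $\hat K$ keep the eigenvalues of $B/p$ of modulus above $\theta=N\sqrt\delta$. We claim that $\|\hat K-K\|_F/N\to0$ in probability.

By Eq. 7, $\|\Delta\|\le\theta/2$ w.h.p. Let $\ell$ be the number of singular values $\sigma_j(K)$ above $\theta/2$, and let $K_\ell$ be the corresponding truncation of $K$. By Weyl's inequality, $\hat K$ has rank at most $\ell$. Also $\|\hat K-K_\ell\|\le2\theta$. Hence, for every matrix $K'$ of rank at most $d$,

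$$\|\hat K-K\|_F^2\le16\ell\theta^2+2\sum_{j>\ell}\sigma_j^2\le64\sum_j\min(\sigma_j,\theta/2)^2\le16d\theta^2+64\|K-K'\|_F^2.$$

Fix a measurable choice of one pose for each direction. Off the diagonal blocks, $K$ is a diagonal unitary conjugate of the samples of a fixed bounded kernel on $S^2\times S^2$. Approximate that kernel in $L^2$, to accuracy $\epsilon$, by a bounded kernel of finite rank $d$. Since the density is bounded, this gives $K'$ with $\mathbb E\|K-K'\|_F^2\le C\epsilon^2N^2+o(N^2)$. The claim follows from Markov's inequality, because $\theta=o(N)$ and $\epsilon$ is arbitrary.

Consequently there is a sequence $\epsilon=\epsilon_N\to0$ such that w.h.p. at most $\epsilon^2N^2$ pairs are *bad*, meaning that $|\hat K_{uv}-K_{uv}|>\epsilon$.

### D.3 Seeding

A sextuple of nodes of $V_0$ *passes* if $|\hat K_{uv}|\ge c_0/2$ on its fifteen pairs and the solver, run on the phases of these entries, has all divisors of modulus at least $t_1$. A quintuple is *admissible* if at least $c_1N$ nodes complete it to a passing sextuple.

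For small enough constants $t_1$ and $c_1$, there are at least $cN^5$ admissible quintuples. To see this, pick six nodes in turn from a cap given by (S1). At each step, take one nonzero quadratic form vanishing at all earlier directions, and one nonzero linear form vanishing at each pair of them. Require $|P(z)|>t\|P\|$ at the new direction for each of these at most eleven forms. By (S2), for a small constant $t$, at least half of the nodes in the cap qualify.

This yields $cN^6$ sextuples whose triple determinants are bounded away from zero and whose tensors $z^{\otimes2}$ are uniformly independent. They lie in a compact family of configurations in general position, so their exact divisors are bounded away from zero. Only $O(\epsilon^2N^6)$ sextuples contain a bad pair. By the stability statement in Apx. B, the rest of our sextuples pass. The count of admissible quintuples follows.

The algorithm draws random quintuples until one is admissible, giving up after $N$ draws. Only $O(\epsilon N^5)$ quintuples have more than $\epsilon N$ completions containing a bad pair, so w.h.p. the chosen one does not. Let $\mathcal R_0$ be its set of passing completions, and let $\hat m_v$ be the solver's output for the sixth node $v$.

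If a passing sextuple has no bad pair, then $K\ne0$ on its pairs and its input phases are accurate to $O(\epsilon)$. By stability, $|\hat m_v-\gamma m_v|=O(\epsilon)$. The gauge $\gamma$ is the same for all such $v$, since it depends only on the first two anchors. Thus

$$|\mathcal R_0|\ge c_1N,\qquad\frac1N\sum_{v\in\mathcal R_0}|\hat m_v-\gamma m_v|=o(1).\tag{9}$$

### D.4 Resection

Let $\mathcal R$ be a set of nodes with estimates $\hat m_u\in\mathcal M$. For a further node $v$, define two real-linear maps of $\xi\in\mathbb C^3\cong\mathbb R^6$:

$$M_v(\xi)=\frac1{Np}\sum_{u\in\mathcal R}\mathrm{Im}(\bar B_{vu}\,\xi^*\hat m_u)\,\hat m_u\hat m_u^*,\qquad \ell_v(\xi)=\frac1{Np}\sum_{u\in\mathcal R}\mathrm{Re}(\bar B_{vu}\,\xi^*\hat m_u).$$

*Accept* $v$ if the fifth largest singular value of $M_v$ is at least $\tau$. In that case, take a unit right singular vector for the smallest singular value. Choose its sign so that $\ell_v\ge0$, and let $\hat m_v$ be a nearest point of $\mathcal M$.

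**Lemma D.1.** *For each $c'>0$, the following holds for all small enough constants $\tau>0$. Suppose that $\frac1N\sum_{u\in\mathcal R}|\hat m_u-\gamma m_u|\le\varepsilon$, where $\varepsilon\to0$. Consider target nodes whose observations with the group containing $\mathcal R$ were not used to compute $(\mathcal R,\hat m)$. Then w.h.p.:*

1. *every accepted target satisfies $|\hat m_v-\gamma m_v|\le C(\varepsilon+\delta)/\tau$;*
2. *every target within distance $r$ of at least $c'N$ nodes of $\mathcal R$ is accepted.*

*Proof.* Since $K$ is gauge invariant, we may take $\gamma=1$. Define $M_v^0$ and $\ell_v^0$ by replacing $B$ with $pK$ and $\hat m_u$ with $m_u$. Condition on the poses and on $(\mathcal R,\hat m)$, and group the two lifts of each image. Each coordinate of $M_v$ or $\ell_v$ is then a sum of independent terms of size $O(1/(Np))$ and total variance $O(q/(Np^2))$. We have $\log N/(Np)\le\delta^2$. So Bernstein's inequality and a union bound give, for all targets,

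$$\|M_v-M_v^0\|+\|\ell_v-\ell_v^0\|\le C(\delta+\varepsilon).$$

Each $\bar K_{vu}m_v^*m_u$ is real and at least $|K_{vu}|/2$. Hence

$$M_v^0(m_v)=0,\qquad \ell_v^0(m_v)\ge\frac1{2N}\sum_{u\in\mathcal R}|K_{vu}|\ge\tfrac12\|M_v^0\|.$$

If $v$ is accepted, the fifth singular value of $M_v^0$ is at least $\tau/2$. The computed unit vector $\xi$ satisfies $\|M_v^0(\xi)\|\le2\|M_v-M_v^0\|$, so it is within $C(\delta+\varepsilon)/\tau$ of $\pm m_v$. The sign is chosen correctly because $\ell_v^0(m_v)\ge\tau/4$. Projection onto $\mathcal M$ at most doubles the error. This proves part 1.

For part 2, take a unit vector $\xi$ with $\mathrm{Re}(m_v^*\xi)=0$, and put $H=(m_v\xi^*-\xi m_v^*)/2\imath$. Then $\|H\|_F^2\ge1/2$ and $P_H(z_u)=\mathrm{Im}(\xi^*m_um_u^*m_v)$. Summing over the $u\in\mathcal R$ with $K_{vu}\ne0$,

$$\mathrm{Im}\big(\xi^*M_v^0(\xi)\,m_v\big)=\frac1N\sum_u\frac{|K_{vu}|}{|m_u^*m_v|}\,P_H(z_u)^2.$$

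All terms are nonnegative, and $|K_{vu}|\ge c_0$ for at least $c'N$ of them. By Eqs. 5 and 8, the right side is bounded below by a positive constant. Hence so is the fifth singular value of $M_v^0$. Take $\tau$ below half of this constant. ∎

By Eq. 9 and the pigeonhole principle, some cap of radius $r/8$ centered in $\Sigma$ contains $cN$ nodes of $\mathcal R_0$. Resect $V_1$ from $\mathcal R_0$. By Lemma D.1 and (S1), at least $cN$ nodes are accepted, and all accepted nodes have error $o(1)$.

Among the caps of radius $r/4$ centered at an estimated direction, choose one containing the most estimated directions. Let $S$ be the corresponding set of accepted nodes. Then $n:=|S|\ge cN$, and the true directions in $S$ have diameter at most $r/2+o(1)$.

### D.5 Refinement

For $\omega=(\omega_u)_{u\in S}$, use the Euclidean norm $\|\omega\|^2=\frac1n\sum_u|\omega_u|^2$. Let $m_u(\omega)$ be $\hat m_u$ rotated by the rotation vector $\omega_u\in\mathbb R^3$. Let $\Pi$ be the orthogonal projection onto the fields $(a+b\hat z_u)_u$. On the convex set $\Omega=\{\max_u|\omega_u|\le\eta\}$, for a small constant $\eta$, define

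$$\mathcal L(\omega)=-\frac1{n^2p}\sum_{u\ne v}\mathrm{Re}\Big(\bar B_{uv}\,E\big(m_u(\omega),m_v(\omega)\big)\Big)+\|\Pi\omega\|^2.$$

Let $\mathcal L^0$ be the same function with $pK$ in place of $B$.

**The truth minimizes $\mathcal L^0$** Choose a gauge $\gamma_1$ minimizing the sum over $S$ of the squared rotation angles between $\hat m_u$ and $\gamma_1m_u$. Comparison with $\gamma$ gives $\frac1n\sum_u|(\gamma_1-\gamma)m_u|^2=o(1)$. Apply (S2) and Eq. 5 to $H=(\gamma_1-\gamma)^*(\gamma_1-\gamma)$ to get $\|\gamma_1-\gamma\|=o(1)$. So $\gamma_1m_u=m_u(\omega^\circ)$ for some $\omega^\circ$ with $\max_u|\omega_u^\circ|=o(1)$.

Let $z_u^\circ$ be the direction of $\gamma_1m_u$. Stationarity of $\gamma_1$ gives $\sum_u\omega_u^\circ\cdot(a+bz_u^\circ)=0$ for all $a,b$. A rotation fixes its own axis, so $\omega_u^\circ\cdot z_u^\circ=\omega_u^\circ\cdot\hat z_u$. Hence $\Pi\omega^\circ=0$. Every term of $\mathcal L^0$ is therefore minimal at $\omega^\circ$, and $\nabla\mathcal L^0(\omega^\circ)=0$.

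**$\mathcal L^0$ is strongly convex** Each summand depends on two nodes and has bounded third derivatives on $\Omega$. At $\omega=0$, its phase differs from the true phase by $o(1)$. By Lemma A.1, the Hessian at any point of $\Omega$, in the direction $\xi$, is

$$\frac1{n^2}\sum_{u\ne v}|K_{uv}|\left(\frac{(\xi_u-\xi_v)\cdot(\hat z_u+\hat z_v)}{1+\hat z_u\cdot\hat z_v}\right)^2+2\|\Pi\xi\|^2+O(\eta+o(1))\|\xi\|^2.$$

On $S$ we have $|K_{uv}|\ge c_0$. The $\hat z_u$ are within $o(1)$ of rotated true directions, so by Eq. 8 they satisfy the hypothesis of Lemma A.2. The first term is thus at least $c\|\xi-\Pi\xi\|^2$. For small $\eta$, the Hessian lies between $cI$ and $CI$ throughout $\Omega$.

**The noise in the gradient is uniformly small** The component $u$ of $\nabla\mathcal L-\nabla\mathcal L^0$ is

$$-\frac2n\,J(\omega_u)^T\,\mathrm{Re}\sum_v\bar\Delta_{uv}\,\Theta\big(m_u(\omega),m_v(\omega)\big).$$

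Here $J$ is the bounded Jacobian of the exponential map, and $\Theta$ is the derivative of $E$ under rotations of its first argument. Only pairs at an angle below $\pi/2$ occur, so we may replace $\Theta$ by a fixed smooth function on $SO(3)\times SO(3)$.

Each coordinate of this function has a Peter–Weyl expansion $\sum_\alpha f_\alpha(m)f'_\alpha(m')$, with $\sum_\alpha\|f_\alpha\|_\infty\|f'_\alpha\|_\infty<\infty$ by smoothness. The term $\alpha$ contributes at most $C\|f_\alpha\|_\infty\|f'_\alpha\|_\infty\|\Delta\|/n$ to the norm of the gradient. By Eq. 7,

$$\sup_{\omega\in\Omega}\|\nabla\mathcal L(\omega)-\nabla\mathcal L^0(\omega)\|\le C\delta.$$

This bound needs no independence between $S$, the estimates and $\Delta$.

**Convergence** Run projected gradient descent on $\mathcal L$ over $\Omega$, starting from $0$, with a small constant step. The gradient step of $\mathcal L^0$ is a contraction fixing $\omega^\circ$, and the projection is non-expansive. So

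$$\|\omega^{(j+1)}-\omega^\circ\|\le(1-c)\|\omega^{(j)}-\omega^\circ\|+C\delta.$$

Since $\delta\ge N^{-1/2}$, after $O(\log N)$ steps the updated estimates satisfy $\frac1N\sum_{u\in S}|\hat m_u-\gamma_1m_u|\le C\delta$.

### D.6 Propagation

Resect $V_2$ from $S$. Then resect each $V_{\ell+1}$ from the accepted nodes of $V_\ell$. Every stage uses new observations, and there are boundedly many stages. By Lemma D.1, all accepted nodes have error at most $C\delta$ in the gauge $\gamma_1$.

Let $x_0$ be the true direction of a node of $S$, and let $\Sigma_0$ be the set of points reachable from $x_0$ by chains as in (V). Every image has a lift with direction in $\Sigma_0$. In a shortest chain, non-consecutive points are more than $r/2$ apart, so the chain has $O(r^{-2})$ steps.

The nodes of $V_2$ within $r/8$ of $x_0$ are within $r$ of all of $S$, so they are accepted. Suppose that the nodes of $V_\ell$ within $r/8$ of $x\in\Sigma$ are accepted, and that $d(x,x')\le r/2$. By (S1) and Lemma D.1, the nodes of $V_{\ell+1}$ within $r/8$ of $x'$ are then accepted. So we can fix $L=O(r^{-2})$ such that, in both $V_{L-2}$ and $V_L$, all nodes within $r/8$ of $\Sigma_0$ are accepted.

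Finally, resect the images outside $V_{L-1}\cup V_L$ from $V_L$, and the images of $V_{L-1}\cup V_L$ from $V_{L-2}$. Both steps use the reference estimates just obtained, and neither uses observations on which its reference estimates depend. Thus every node with direction in $\Sigma_0$ is accepted, and every accepted node has error at most $C\delta$.

It follows that every angle $\vartheta$ between viewing directions is estimated to within $C\delta$. The right-hand sides of Eq. 1 are $\cos^{4k}(\vartheta/2)\pm\sin^{4k}(\vartheta/2)$. Each of the two terms is $\sqrt k$-Lipschitz, because $|\cos^{4k-1}x\,\sin x|\le1/\sqrt{4k}$. By Eq. 3, $\mathrm{err}_k\le C\sqrt k\,\delta$ for all $k$.

If $\Sigma_0=\Sigma$, both lifts of every image are accepted. Writing $\gamma_1=e^{\imath\alpha}R$, we have $\hat m_{(1,+)}^T\hat m_{(1,-)}=e^{2\imath\alpha}+O(\delta)$. Divide every $\hat m_{(i,+)}$ by a square root of the phase of this number. The result is $\pm Rm_i+O(\delta)$ with a common sign, which gives the frames. ∎

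## E Proof of Theorem 3.5

Let $\kappa$ be a smooth function of $|s|$ which equals $1$ for $|s|\ge1/\sqrt2$ and $0$ for $|s|\le1/2$. Then $T_{ij}=\kappa(z_i,z_j)h_{ij}$ is Lipschitz in the poses. Observe each pair with probability $q$. Give an observed pair a label with density

$$1+\frac{2p}q\operatorname{tr}(T_{ij}^TY)\ \in\ [\tfrac12,\tfrac32]$$

relative to Haar measure on $O(2)$. Schur orthogonality gives $\int Y\operatorname{tr}(T^TY)\,dY=T/2$, so (N) holds.

Draw Haar poses $g=(g_i)$ and an independent uniform index $J$. Form $g^J$ by multiplying $g_J$ on the right by a rotation of angle $d=c_2\min(\delta,1)$ about the first axis. The poses $g^J$ are again independent and Haar. Generate the observations from $g^J$, and also reveal $g$ to the estimator.

With probability tending to one, every cap of radius $\pi/3$ contains three of the directions of $g$. The direction $z_J$ moves by a vector of length $2\sin(d/2)$. So for $J\ne J'$, there is $l\notin\{J,J'\}$ for which $s_{Jl}$ differs by at least $\sin(d/2)$ between $g^J$ and $g^{J'}$. For $k=1$, the second right-hand side of Eq. 1 is $s_{ij}$. Hence an estimate with $\mathrm{err}_1<\frac12\sin(d/2)$ identifies $J$.

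On the other hand, only $N-1$ observations have different laws under $g^J$ and $g$. Each has $\chi^2$ divergence at most $Cq(p/q)^2d^2$. The total Kullback–Leibler divergence is therefore at most

$$CNp^2d^2/q\le Cc_2^2\log N.$$

This bounds the mutual information between $J$ and the observations, given $g$. By Fano's inequality, $J$ can be identified with probability at most $Cc_2^2+\log2/\log N$. Taking $c_2$ small proves the theorem. ∎
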